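# On Tuning the Exponentially Weighted Aggregate by Unbiased Risk Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponentially weighted aggregate (EWA) in regression with fixed design, when its penalty level and its temperature are both chosen by minimising Stein's unbiased risk estimate. Dalalyan, Grappin and Paris suggested this rule, without a guarantee, as the reason for preferring the EWA to the lasso. For the Laplace prior, we prove that the selected estimator matches the best pair in hindsight, up to a factor $1+\varepsilon$ and a remainder of order $\sigma^2/n$ times a power of a logarithm. The competitors include the lasso, the Bayesian lasso and all intermediate temperatures. No condition on the design and no sparsity are required. For arbitrary log-concave priors at the Bayesian temperature, a single logarithm suffices. In contrast, we construct a norm for which the same rule is inconsistent at zero temperature. The proofs rest on reverse Poincaré inequalities for posterior means.

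*MSC:* Primary 62J05; secondary 62C12.
*Keywords:* Bayesian lasso, exponential weights, oracle inequality, unbiased risk estimate, log-concave priors.

## 1. Introduction

Consider the linear model
$$y=X\beta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),$$
with a deterministic design $X\in\mathbb R^{n\times p}$ and a known noise level $\sigma$. Given a convex penalty, a level $\lambda>0$ and a temperature $\tau>0$, the pseudo-posterior and the EWA are
$$\hat\pi_{\lambda,\tau}(\beta)\propto\exp\Big\{-\frac1\tau\Big(\frac{|y-X\beta|^2}{2n}+\lambda\,\mathrm{Pen}(\beta)\Big)\Big\},\qquad \hat\beta_{\lambda,\tau}=\int\beta\,\hat\pi_{\lambda,\tau}(\beta)\,d\beta .$$
The value $\tau=0$ stands for penalised least squares, and $\tau=\sigma^2/n$ gives a Bayesian posterior mean. For the $\ell_1$-penalty, that is, the Laplace prior, these are the lasso and the Bayesian lasso (Park and Casella, 2008). Quality is measured by the prediction loss $\ell_n(\lambda,\tau)=|X(\hat\beta_{\lambda,\tau}-\beta^\star)|^2/n$.

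Dalalyan, Grappin and Paris (2018), hereafter DGP, proved that the EWA with the Laplace prior obeys the same sparsity oracle inequality as the lasso when $\tau\le\sigma^2/(np)$. Their bound is smallest at $\tau=0$, so they asked what is gained by a positive temperature. Their answer was that the unbiased risk estimate of Stein (1981), or SURE,
$$\hat R(\lambda,\tau)=\frac1n|y-X\hat\beta_{\lambda,\tau}|^2-\sigma^2+\frac{2\sigma^2}{n^2\tau}\int|X(\beta-\hat\beta_{\lambda,\tau})|^2\,\hat\pi_{\lambda,\tau}(\beta)\,d\beta, \tag{1}$$
is then continuous. They suggested minimising it to choose $\lambda$ and $\tau$, and left the behaviour of this rule open.

Tuning by SURE is well understood for linear estimators, and hence for Gaussian priors (Li, 1986; Kneip, 1994; Tibshirani and Rosset, 2019; Cauchois, Ali and Duchi, 2021). For the lasso, there are guarantees for orthonormal designs (Donoho and Johnstone, 1995) and for Gaussian designs (Miolane and Montanari, 2021). The closest general result is that of Bellec and Zhang (2021), who treat finitely many Lipschitz estimators. Their remainder depends on the Jacobians of the candidates and can exceed $\sigma^2/n$ by a power of $n$.

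Their second-order Stein formula identifies the difficulty. The variance of the relevant part of the error of SURE is the sum of two terms, the risk and the mean squared Frobenius norm of the Jacobian. For linear estimators the second term is at most the first. For nonlinear estimators it can be much larger. Bounding it by the degrees of freedom leads to a remainder $n^{-2/3}$, which exceeds the sparse rate $s\log(p)/n$ when the sparsity $s$ is small. Three questions follow.

**Q1.** For the Laplace prior, does minimising (1) do as well as the best pair $(\lambda,\tau)$?

**Q2.** What holds for other log-concave priors, such as the nuclear-norm prior?

**Q3.** Can a positive temperature make the difference between success and failure of the rule?

We answer Q1 positively for every design (Theorem 1). At the Bayesian temperature, all log-concave priors behave like Gaussian ones: selecting among $M$ of them costs $\sigma^2\log(M)/n$ in any dimension (Theorem 2). The answer to Q3 is also positive (Theorem 3). To our knowledge, oracle inequalities with remainders of this order were not previously available for SURE-tuned nonlinear posterior means under a general design.

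Section 2 fixes the notation and Section 3 states the result for the Laplace prior. Section 4 presents the two inequalities behind the risk bounds. Section 5 treats general penalties and the matrix case. Section 6 concludes, and the remaining proofs are in Section 7.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. A *penalty* is a convex function $\mathrm{Pen}:\mathbb R^p\to[0,\infty)$ that vanishes at $0$ and tends to infinity at infinity.

The reduced temperature is $t=n\tau/\sigma^2$, so $t=1$ is the Bayesian case. Fix $0<\lambda_-\le\lambda_+$, $t_0\in(0,1]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $(\hat\lambda,\hat\tau)$ be any minimiser of (1) over
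$$\Theta=[\lambda_-,\lambda_+]\times[t_0\sigma^2/n,\ \sigma^2/n].$$
The logarithmic factor in our bounds is
$$\mathcal L=\log N,\qquad N=\frac{np}{t_0\delta}\Big(2+\frac{|X\beta^\star|}{\sigma}\Big)\Big(2+\log\frac{\lambda_+}{\lambda_-}\Big).$$
The range of $\lambda$ thus enters only through an iterated logarithm.

In Sections 4 and 7 we use *reduced units*: we divide $y$ and $X$ by $\sigma$, and write $\lambda$ for $n\lambda/\sigma^2$. Then $y=\mu+\xi$, with $\mu=X\beta^\star$ and $\xi$ standard Gaussian, and the pseudo-posterior is proportional to
$$\exp\big\{-\big(\tfrac12|y-X\beta|^2+\lambda\,\mathrm{Pen}(\beta)\big)/t\big\}.$$
We set
$$f(y)=X\hat\beta,\qquad J=\nabla f=\frac{\mathrm{Cov}_{\hat\pi}(X\beta)}{t},\qquad L=|f-\mu|^2,\qquad \Delta=\langle\xi,f-\mu\rangle-\operatorname{tr}J,$$
and $\mathrm{Var}(f)=\mathbb E|f-\mathbb Ef|^2$, where $\mathbb E$ without a subscript refers to the noise. The criterion $n\hat R/\sigma^2$ becomes
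$$|y-f|^2+2\operatorname{tr}J-n=L-2\Delta+|\xi|^2-n. \tag{2}$$
We freely use the Gaussian Poincaré inequality and Gaussian concentration for Lipschitz functions.

## 3. Risk bound for the tuned EWA with the Laplace prior

**Theorem 1.** *Let $\mathrm{Pen}(\beta)=\|\beta\|_1$. For every $X$ and every $\beta^\star$, with probability at least $1-\delta$,*
$$\ell_n(\hat\lambda,\hat\tau)\le(1+\varepsilon)\min_{(\lambda,\tau)\in\Theta}\ell_n(\lambda,\tau)+\frac{C\sigma^2\mathcal L^{11}}{\varepsilon n}.$$
*If $t_0\le1/p$, the minimum may be taken over $[\lambda_-,\lambda_+]\times[0,\sigma^2/n]$.*

The benchmark is the smallest realised loss, so the oracle knows both $\beta^\star$ and the noise. The ratio of the two losses tends to one in probability whenever the oracle loss dominates $\sigma^2\mathcal L^{11}/n$ and $\delta\to0$.

With $t_0=1/p$, the rule competes simultaneously with the lasso, the Bayesian lasso and the whole path between them. Any risk bound for a pair in this range is inherited, up to the factor $1+\varepsilon$ and the remainder above. This applies in particular to Theorem 1 of DGP. Under its assumptions, and with a compatibility factor bounded below, the tuned EWA attains the rate $\sigma^2s\log(p)/n$ once $s$ exceeds a power of $\mathcal L$.

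The proof also shows that SURE is uniformly accurate. Throughout $\Theta$, the quantity $\hat R-(|\xi|^2/n-\sigma^2)$ differs from $\ell_n$ by at most $\varepsilon\ell_n+C\sigma^2\mathcal L^{11}/(\varepsilon n)$.

## 4. Pseudo-posterior covariance and sampling variance

The Poincaré inequality gives $\mathrm{Var}(f)\le\mathbb E\|J\|_F^2$. For posterior means under log-concave priors it can be reversed, with a constant that does not depend on the dimension.

**Proposition 1.** *Let $\Pi$ be any log-concave probability measure on $\mathbb R^p$, let $t>0$, and let $f(y)$ be the mean of $X\beta$ under the law proportional to $e^{-|y-X\beta|^2/(2t)}\Pi(d\beta)$. Then $0\preceq J\preceq I$ and*
$$\mathbb E\|J\|_F^2\le(1+12/t)\,\mathrm{Var}(f). \tag{3}$$
*Moreover, for $x\ge1$, we have $\|J\|_F^2\lesssim(1+1/t)(\mathrm{Var}(f)+x)$ with probability at least $1-e^{-x}$.*

The proof is short, so we give it here. Its third-moment estimate is of a kind used in stochastic localisation (Eldan, 2013; Chen, 2021; Guan, 2024).

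*Proof.* Fix $y$ and let $Z=(X\beta-f)/\sqrt t$, with $\beta$ drawn from the pseudo-posterior. The law of $Z$ is a log-concave perturbation of a standard Gaussian law on a subspace. It therefore satisfies the Poincaré inequality with constant one (Brascamp and Lieb, 1976). In particular $J=\mathbb E_{\hat\pi}ZZ^\top\preceq I$.

Differentiating in a unit direction $e$ gives $\partial_eJ=t^{-1/2}T_e$, where $T_e=\mathbb E_{\hat\pi}[\langle e,Z\rangle ZZ^\top]$. For a symmetric matrix $A$, the Cauchy–Schwarz and Poincaré inequalities yield
$$\operatorname{tr}(T_eA)=\mathrm{Cov}_{\hat\pi}\big(\langle e,Z\rangle,Z^\top AZ\big)\le2\,(e^\top Je)^{1/2}\operatorname{tr}(AJA)^{1/2}. \tag{4}$$
Work in an eigenbasis $(e_i)$ of $J$, with eigenvalues $h_1\ge h_2\ge\cdots$, and write $T_{ijk}=\mathbb E_{\hat\pi}Z_iZ_jZ_k$. Apply (4) with $e=e_i$ and $A_{jk}=T_{ijk}\mathbf 1\{j,k\ge i\}$. Since $\operatorname{tr}(AJA)\le h_i\|A\|_F^2$, we get $\sum_{j,k\ge i}T_{ijk}^2\le4h_i^2$. By symmetry of the tensor,
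$$\sum_i\|\partial_iJ\|_F^2\le\frac3t\sum_i\sum_{j,k\ge i}T_{ijk}^2\le\frac{12}t\|J\|_F^2 .$$

Let $a_m$ be the squared $L^2$-norm of the component of degree $m\ge1$ in the Hermite expansion of $\xi\mapsto f(\mu+\xi)$. Then
$$\sum a_m=\mathrm{Var}(f),\qquad\sum ma_m=\mathbb E\|J\|_F^2,\qquad\sum m(m-1)a_m=\mathbb E\sum_i\|\partial_iJ\|_F^2 .$$
Thus $\sum m^2a_m\le(1+12/t)\sum ma_m$. Inequality (3) follows from $(\sum ma_m)^2\le\sum a_m\sum m^2a_m$.

Finally, (4) gives $\|T_e\|_F\le2$, so $\|J\|_F$ is a $2t^{-1/2}$-Lipschitz function of $y$. Concentration gives the last claim. ∎

For general priors, the constant in (3) must grow polynomially as $t\to0$; see Remark 1. At the temperature $t=1/p$ recommended by DGP, Proposition 1 is therefore of no use. The main technical result of this paper is that this deterioration does not occur for the Laplace prior.

**Proposition 2.** *Let $\mathrm{Pen}=\|\cdot\|_1$, $\lambda>0$, $t\in(0,1]$ and $x\ge20\log(3np)$. For every $X$ and $\mu$, with probability at least $1-Ce^{-x}$,*
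$$\|J\|_F^2\lesssim x^{10}\,\big(\mathrm{Var}(f)+1\big).$$

At intermediate temperatures the EWA combines a sparse part, whose Jacobian is close to a projection, with a dense part resembling ridge regression. The degrees of freedom of the dense part can be far larger than its variance, so counting active variables is not enough. The proof separates the two parts.

## 5. Oracle inequalities for general convex penalties

### 5.1. Log-concave priors

**Theorem 2.** *Let $X$ and $\beta^\star$ be arbitrary.*

*(i) Consider $M$ aggregates, the $m$-th being the mean of the law proportional to $e^{-|y-X\beta|^2/(2n\tau_m)}\Pi_m(d\beta)$, where $\Pi_m$ is a log-concave probability measure and $\tau_m\ge t_0\sigma^2/n$. If $\hat m$ minimises SURE, then with probability at least $1-\delta$,*
$$\ell_n(\hat m)\le(1+\varepsilon)\min_m\ell_n(m)+\frac{C\sigma^2\log(2M/\delta)}{\varepsilon\,t_0\,n}.$$

*(ii) Let $\mathrm{Pen}$ be any penalty and $d=\operatorname{rank}X$. With probability at least $1-\delta$,*
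$$\ell_n(\hat\lambda,\hat\tau)\le(1+\varepsilon)\min_\Theta\ell_n+\frac{C\sigma^2}{\varepsilon n}\min\Big\{\frac{\mathcal L}{t_0},\ \mathcal L+(d\mathcal L^2)^{1/3}\Big\}.$$
*If $t_0\le1/p$, the minimum of $\ell_n$ may be taken over $[\lambda_-,\lambda_+]\times[0,\sigma^2/n]$.*

For $t_0=1$, part (i) gives the optimal rate $\sigma^2\log(M)/n$ of model selection aggregation (Tsybakov, 2003). Part (ii) then says that SURE chooses the scale of any norm prior at the price of one logarithm. This covers the Bayesian lasso and the priors built on the group-lasso and SLOPE norms.

**Remark 1.** A polynomial dependence on $t_0$ is unavoidable in (i). Take $X=I_n$, $\beta^\star=0$, $\sigma=1$ and $t=n^{-2/3}$. Let the two priors be the Dirac mass at zero and the uniform law on $[-\sqrt t,\sqrt t]^n$. The second fit is $f_i=\sqrt t\,g(y_i/\sqrt t)$, where $g(u)$ is the mean of $\mathcal N(u,1)$ conditioned on $[-1,1]$.

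The difference of the two criteria (2) is $\sum_i(f_i^2-2y_if_i+2\partial_if_i)$. Each summand has mean $\mathbb Ef_i^2\sim t$, variance of order $\sqrt t$ and third absolute moment $O(\sqrt t)$. The sum is thus asymptotically normal, with mean and standard deviation both of order $t^{-1/2}$. With probability bounded away from zero, SURE selects the second prior. Its loss is of order $t^{-1/2}/n=n^{-2/3}$, while the oracle loss is zero.

### 5.2. The matrix case

Trace regression, $y_i=\operatorname{tr}(X_i^\top B^\star)+\xi_i$ with $B^\star\in\mathbb R^{m_1\times m_2}$, is a linear model with $p=m_1m_2$. Since $d\le m_1m_2\le(m_1+m_2)^2$, Theorem 2 has the following consequence.

**Corollary 1.** *For the nuclear-norm prior and $t_0=1/(m_1m_2)$, with probability at least $1-\delta$,*
$$\ell_n(\hat\lambda,\hat\tau)\le(1+\varepsilon)\min_{\lambda\in[\lambda_-,\lambda_+],\ 0\le\tau\le\sigma^2/n}\ell_n(\lambda,\tau)+\frac{C\sigma^2}{\varepsilon n}\Big(\mathcal L+\big((m_1+m_2)\mathcal L\big)^{2/3}\Big).$$

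When $\mathcal L^2=o(m_1+m_2)$, the remainder is negligible compared with the usual rate $\sigma^2r(m_1+m_2)/n$ for matrices of rank $r$ (Rohde and Tsybakov, 2011), even for $r=1$.

### 5.3. Failure at zero temperature

At $\tau=0$, SURE is defined by the left-hand side of (2), with $\operatorname{tr}J$ the divergence of the fit. Where the fit is not differentiable, any nonnegative value of $\operatorname{tr}J$ may be used.

**Theorem 3.** *Let $X=I_n$, $\beta^\star=0$, $\sigma=1$ and $[\lambda_-,\lambda_+]=[1/(4n),1]$. For every large $n$, there is a norm $\mathrm{Pen}$ such that the following hold with probability at least $1-C/n$.*

*(a) We have $\min_\lambda\ell_n(\lambda,0)=0$, but $\ell_n(\lambda,0)\ge1/12$ for every $\lambda$ at which $\hat R(\lambda,0)$ is within $1/100$ of its infimum.*

*(b) The tuned EWA satisfies $\ell_n(\hat\lambda,\hat\tau)\lesssim(\log n)/n$ if $t_0=1$, and $\ell_n(\hat\lambda,\hat\tau)\lesssim((\log n)/n)^{2/3}$ if $t_0=1/n$.*

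Within the class of convex penalties, the advantage anticipated by DGP is therefore real. The norm in Theorem 3 is specially constructed, and the theorem makes no claim about the lasso.

## 6. Conclusions

Minimising the unbiased risk estimate tunes both parameters of the EWA with the Laplace prior almost as well as an oracle, for every design. At the Bayesian temperature the same is true of every convex penalty, whereas for posterior modes it can fail completely.

Several points remain open. The exponent 11 in Theorem 1 has not been optimised. For general priors, the worst-case price of a low temperature lies between $t_0^{-1/2}$ and $t_0^{-1}$, and we do not know its exact order. We have also assumed that $\sigma$ is known and that the pseudo-posterior moments are computed exactly.

## 7. Proofs

### 7.1. Proofs of Theorems 1 and 2

We start with a consequence of the Gaussian change of variables formula (Ramer, 1974).

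**Lemma 1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be 2-Lipschitz, $0<s\le1/4$ and $x>0$. With probability at least $1-2e^{-x}$,*
$$|\langle\xi,G(\xi)\rangle-\operatorname{div}G(\xi)|\le s\big(|G(\xi)|^2+\|\nabla G(\xi)\|_F^2\big)+x/s .$$

*Proof.* The maps $\xi\mapsto\xi\pm sG(\xi)$ are bi-Lipschitz bijections. Hence
$$\mathbb E\big[\det(I\pm s\nabla G)\exp\big(\mp s\langle\xi,G\rangle-s^2|G|^2/2\big)\big]=1.$$
If $\|A\|\le1/2$, the logarithmic series and the bound $|\operatorname{tr}A^m|\le2^{2-m}\|A\|_F^2$, $m\ge2$, give $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Now apply Markov's inequality for each sign. ∎

*Step 1: one candidate.* Let $x\ge1$. Suppose that, for some deterministic $A\ge1$ and $B\ge0$,
$$\|J\|_F^2\le AL+B \tag{5}$$
with probability at least $1-Ce^{-x}$. Lemma 1 with $G=f-\mu$ and $s=\varepsilon/(32A)$ then gives, with probability at least $1-Ce^{-x}$,
$$|\Delta|\le\varepsilon L/16+\mathrm{Rem},\qquad\mathrm{Rem}=C(\varepsilon B/A+Ax/\varepsilon). \tag{6}$$

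We check (5) in three ways. As $\sqrt L$ is 1-Lipschitz, $\mathrm{Var}(f)\le\mathbb EL\lesssim L+x$ with probability at least $1-e^{-x}$.

* Proposition 1 gives $A=C/t_0$ and $B=Ax$, so $\mathrm{Rem}\lesssim x/(\varepsilon t_0)$.
* For the Laplace prior and $x\ge20\log(3np)$, Proposition 2 gives $A=Cx^{10}$ and $B=Ax$, so $\mathrm{Rem}\lesssim x^{11}/\varepsilon$.
* In general $\|J\|_F^2\le\operatorname{tr}J$, so Lemma 1 with $s=1/4$ gives $\operatorname{tr}J\lesssim|\langle\xi,f-\mu\rangle|+L+x$. Since $f-\mu$ lies in the range of $X$, we have $|\langle\xi,f-\mu\rangle|\lesssim\sqrt{(d+x)L}$ with probability at least $1-e^{-x}$. Thus (5) holds with $A=Ca$ and $B=C(d/a+x)$, for any $a\ge1$. Taking $a=\max\{1,(\varepsilon^2d/x)^{1/3}\}$ yields $\mathrm{Rem}\lesssim(x+(dx^2)^{1/3})/\varepsilon$.

*Step 2: selection.* If $|\Delta|\le\varepsilon L/8+\mathrm{Rem}'$ for all candidates, then (2) shows that the loss $\hat L$ of a minimiser of SURE satisfies
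$$(1-\varepsilon/4)\hat L\le(1+\varepsilon/4)\min L+4\,\mathrm{Rem}'.$$
Hence $\hat L\le(1+\varepsilon)\min L+6\,\mathrm{Rem}'$. A union bound with $x=C\log(2M/\delta)$ proves Theorem 2(i).

*Step 3: the continuum.* Let $W=(\frac12|y-X\beta|^2+\lambda\,\mathrm{Pen}(\beta))/t\ge0$, let $\beta_0$ be a minimiser of $W$, and put $W_0=W-W(\beta_0)$. Convexity gives $W_0((\beta+\beta_0)/2)\le W_0(\beta)/2$. A change of variables then yields $\mathbb E_{\hat\pi}e^{W_0/2}\le2^p$. As $W(\beta_0)\le W(0)$,
$$w:=(\mathbb E_{\hat\pi}W^2)^{1/2}\lesssim|y|^2/t_0+p.$$
The derivatives of $W$ in $\log\lambda$ and $\log t$ are at most $W$ in absolute value. For a fixed function $h$ we have $\partial\,\mathbb E_{\hat\pi}h=-\mathrm{Cov}_{\hat\pi}(h,\partial W)$. With $Z$ as in Section 4, $\mathrm{Cov}_{\hat\pi}Z\preceq I$ and $\mathrm{Var}_{\hat\pi}|Z|^2\le4n$. Therefore $|\partial f|\le w$ and $|\partial\operatorname{tr}J|\le n+2\sqrt n\,w$.

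The event $|\xi|^2\le2n/\delta$ has probability at least $1-\delta/2$. On it, $f$ and $\operatorname{tr}J$ are $CN^4$-Lipschitz in $(\log\lambda,\log t)$. Take a deterministic grid of mesh $cN^{-5}$ in these coordinates, with at most $CN^{12}$ points. Each point of $\Theta$ has a neighbour in the grid whose values $L',\Delta'$ satisfy $L'\le2L+2$ and $|\Delta-\Delta'|\le2$. Applying (6) on the grid with $x=C\mathcal L$, we obtain $|\Delta|\le\varepsilon L/8+\mathrm{Rem}+3$ throughout $\Theta$, with probability at least $1-\delta$. Step 2 now gives the inequalities of Theorems 1 and 2(ii).

*Step 4: lower temperatures.* Put $V=tW$. Proposition 2 of DGP, which they note holds for any convex penalty, states that for every $\bar\beta$,
$$\mathbb E_{\hat\pi}V\le V(\bar\beta)+pt-\tfrac12\mathbb E_{\hat\pi}|X(\beta-\bar\beta)|^2. \tag{7}$$
Taking $\bar\beta=\beta_0$ gives $|f_{\lambda,t}-f_{\lambda,0}|^2\le2pt$. If $t\le t_0\le1/p$, it follows that $L(\lambda,t_0)\le(1+\varepsilon)L(\lambda,t)+C/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

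### 7.2. Proof of Proposition 2

A Laplace variable is the difference of two independent exponential variables. Let $q=2p$, and let $X_1,\dots,X_q$ be the columns of $X$ and their negatives. The pseudo-posterior law of $X\beta$ is that of $\theta=\sum_j\beta_jX_j$ when $\beta\in\mathbb R_+^q$ has density proportional to $\exp\{-(\frac12|y-\theta|^2+\lambda\sum_j\beta_j)/t\}$.

We compare $f$ with a log-barrier estimator, which is a saddle-point approximation of the type studied by Michoel (2018). Define the slacks $s_j(r)=\lambda-\langle X_j,r\rangle$. Let $r=r(y)$ minimise $\frac12|y-r|^2-t\sum_j\log s_j(r)$ over the set where all slacks are positive. Writing $s_j=s_j(r(y))$, put
$$f^\circ=y-r=t\sum_j\frac{X_j}{s_j},\qquad b_j=\frac{\sqrt t\,X_j}{s_j},\qquad H=\sum_jb_jb_j^\top,\qquad R=(I+H)^{-1}.$$
Implicit differentiation gives $\nabla r=R$ and $\nabla f^\circ=\varphi(H)$, where $\varphi(h)=h/(1+h)$. In particular $r$ and $f^\circ$ are 1-Lipschitz. Let
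$$K=\|\varphi(H)\|_F^2,\qquad\rho^2=\mathrm{Var}(f^\circ)+1.$$

**Lemma 2.** *For every $y$, we have $\|J\|_F^2\lesssim(K+1)\log^2q$ and $|f-f^\circ|^2\lesssim t(K+1)\log q$.*

**Lemma 3.** *With probability at least $1-Ce^{-x}$, we have $K\lesssim x^8\rho^2$.*

These lemmas imply the proposition. Since $K\le n$, Lemma 3 gives $\mathbb EK\lesssim x^8\rho^2$. Then, by Lemma 2,
$$\rho^2\le2\,\mathrm{Var}(f)+2\,\mathbb E|f-f^\circ|^2+1\le2\,\mathrm{Var}(f)+1+C_1tx^9\rho^2 .$$
If $t\le1/(2C_1x^9)$, then $\rho^2\le4\,\mathrm{Var}(f)+2$, and the two lemmas give the claim. Otherwise $1/t\lesssim x^9$, and the claim follows from Proposition 1. ∎

### 7.3. Proof of Lemma 2

Let $\nu$ be the law of $q$ independent centred standard exponential variables. Its density is $\exp(-q-\sum_j\zeta_j)$ on $[-1,\infty)^q$. Let $B$ be the matrix with columns $b_j$, and put $z=B\zeta$. Substituting $y=r+f^\circ$ and $\zeta_j=s_j\beta_j/t-1$, we get $\theta=f^\circ+\sqrt t\,z$, and the pseudo-posterior becomes
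$$\pi(d\zeta)=Z_0^{-1}e^{-|z|^2/2}\,\nu(d\zeta).$$
Thus $J=\mathrm{Cov}_\pi z$ and $f-f^\circ=\sqrt t\,\mathbb E_\pi z$. Under $\nu$, the vector $z$ is centred with covariance $H$.

In this proof, $P$ is the spectral projector of $H$ for the eigenvalues at most $1/64$. Put $z_1=(I-P)z$ and $z_2=Pz$, and let $H_1,H_2$ be the corresponding blocks of $H$. Both $k=\operatorname{rank}(I-P)$ and $\operatorname{tr}H_2^2$ are at most $CK$.

*Step 1: two integrals.* For every orthogonal projector $P'\preceq P$, with $H'=P'HP'$,
$$\mathbb E_\nu\exp(\operatorname{tr}H'-|P'z|^2)\le Ce^{CK}. \tag{8}$$
To see this, let $g$ be standard Gaussian, $c_j=\langle g,P'b_j\rangle$ and $S^2=\sum_j\min(c_j^4,c_j^2)$. Using $e^{-|P'z|^2}=\mathbb E_ge^{i\sqrt2\langle g,P'z\rangle}$ and the characteristic function of the exponential law, we find
$$\mathbb E_\nu e^{-|P'z|^2}\le\mathbb E_g\prod_j(1+2c_j^2)^{-1/2}\le\mathbb E_ge^{-g^\top H'g+S^2}\le\det(I+4H')^{-1/4}\big(\mathbb E_ge^{2S^2}\big)^{1/2}.$$
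The determinant factor is at most $\exp(-\operatorname{tr}H'+2\operatorname{tr}H'^2)$. The function $S$ is $\frac14$-Lipschitz in $g$, and $\mathbb E_gS^2\le3\sum_j|P'b_j|^4\le3\operatorname{tr}H'^2$. Concentration gives $\mathbb E_ge^{2S^2}\le Ce^{CK}$, which proves (8).

Next,
$$Z_0\ge e^{-k/2}\det(I+H_1)^{-1/2}e^{-\operatorname{tr}H_2/2}. \tag{9}$$
Indeed, let $\gamma$ be the standard Gaussian density on the range of $I-P$. By Prékopa's theorem, $\Phi(u)=\log\mathbb E_\nu[\gamma(u-z_1)e^{-|z_2|^2/2}]$ is concave. Let $Y$ be the sum of $z_1$, drawn under $\nu$, and an independent vector with density $\gamma$. Jensen's inequality, used twice, gives
$$\Phi(0)\ge\mathbb E_Y\Phi(Y)\ge-\mathrm{Ent}(Y)-\operatorname{tr}H_2/2.$$
The differential entropy $\mathrm{Ent}(Y)$ is at most that of a Gaussian vector with covariance $I+H_1$. Since $Z_0=e^{\Phi(0)}/\gamma(0)$, inequality (9) follows.

*Step 2: smoothing the large directions.* The row spaces of $(I-P)B$ and $PB$ are orthogonal. Let $\zeta\sim\pi$, and let $\zeta'$ be independent and uniform on the unit ball of the $k$-dimensional row space of $(I-P)B$. Let $Q$ be the law of
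$$\omega=(1-1/q)\zeta+\zeta'/q.$$
Then $Q$ is log-concave and supported in $[-1,\infty)^q$, and $PB\omega=(1-1/q)z_2$. Define the measure $\tilde Q\ge Q$ in the same way, starting from $e^{|z_1|^2/4}\pi$ instead of $\pi$.

We bound the density of $\tilde Q$ at $\omega$, conditioning first on $\zeta'$. The Jacobian is $(1-1/q)^{-q}\le4$. For $\zeta$ in the support we have $\sum_j\omega_j-\sum_j\zeta_j\le2$, so $\nu(\zeta)\le e^2\nu(\omega)$. Also $|z_2|\ge|PB\omega|$ and $|z_1|\ge|(I-P)B(\omega-\zeta'/q)|$. The unit ball of $\mathbb R^k$ has volume at least $q^{-k/2}$, so
$$\mathbb E_{\zeta'}\exp\big(-|(I-P)B(\omega-\zeta'/q)|^2/4\big)\le(Cq^{3/2})^k(\det H_1)^{-1/2}.$$
Combining these facts with (9) and $\det(I+H_1)\le65^k\det H_1$, we obtain
$$\frac{dQ}{d\nu}(\omega)\le\frac{d\tilde Q}{d\nu}(\omega)\le q^{C(k+1)}\exp\Big(\frac{\operatorname{tr}H_2-|PB\omega|^2}2\Big). \tag{10}$$

Put $D=C(K+1)\log q$. Integrating (10) and its square, and using (8) with $P'=P$, gives
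$$\mathbb E_\pi e^{|z_1|^2/4}\le e^D,\qquad\mathrm{KL}(Q\,\|\,\nu)\le\log\mathbb E_\nu(dQ/d\nu)^2\le D.$$
For a unit vector $e$ in the range of $P$, inequalities (10) and (8) with $P'=P-ee^\top$ give $\mathbb E_Q\exp(\langle e,B\omega\rangle^2/2)\le e^D$. By Jensen's inequality, $|\mathbb E_\pi z_1|^2+|\mathbb E_\pi z_2|^2\lesssim D$. This is the second claim of the lemma.

*Step 3: the covariance.* The transport inequality of Talagrand (1996) for products of exponential laws provides a coupling of $\omega\sim Q$ and $\omega^\circ\sim\nu$ such that $\chi=\omega-\omega^\circ$ satisfies
$$\sum_j\mathbb E_\chi\min(\chi_j^2,|\chi_j|)\lesssim\mathrm{KL}(Q\,\|\,\nu)\le D.$$
(The one-sided case follows from the two-sided one by attaching independent random signs.)

Call $j$ *bad* if $\mathbb E_Q\omega_j>1$. A bad marginal has relative entropy at least $1-\log2$. Since $\nu$ is a product measure, the marginal relative entropies sum to at most $D$. Hence there are at most $4D$ bad indices.

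For any other $j$, the variable $1+\omega_j$ is nonnegative and log-concave, with mean at most 2. It therefore has an exponential tail with absolute constants, and so does $|\chi_j|$. Truncating at $C\log q$ gives
$$\sum_{j\text{ not bad}}\mathbb E_\chi\chi_j^2\lesssim D\log q.$$
Let $P''$ project onto the vectors in the range of $P$ that are orthogonal to all bad $b_j$, and put $J''=P''JP''$. We have $(1-1/q)P''z=P''B\omega^\circ+P''B\chi$ and $\|PB\|\le1$. Therefore $J''\preceq8P''HP''+M$, for some $M\succeq0$ with $\operatorname{tr}M\lesssim D\log q$. As $0\preceq J''\preceq I$,
$$\|J''\|_F^2\le8\|J''\|_F\|H_2\|_F+\operatorname{tr}M,$$
so $\|J''\|_F^2\lesssim D\log q$. Finally, $\|J\|_F^2\le\|J''\|_F^2+2\operatorname{rank}(I-P'')$, and this rank is at most $k+4D$. ∎

### 7.4. Proof of Lemma 3

Put $\eta=1/x\le1/20$. Let $\bar s_j>0$ be an $11/12$-quantile of the random slack $s_j$, and set
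$$u_j=s_j/\bar s_j,\qquad v_j=X_j/\bar s_j,\qquad H_0=t\sum_jv_jv_j^\top.$$
The vectors $v_j$ and the matrix $H_0$ are deterministic. We have
$$\mathbf P(u_j\le1)\ge\tfrac{11}{12},\qquad\mathbf P(u_j\ge1)\ge\tfrac1{12},\qquad b_j=\sqrt t\,v_j/u_j,\qquad\nabla u_j=-Rv_j .$$

*Step 1: the typical curvature.* We show that $\varphi_0=\varphi(H_0)$ satisfies
$$\|\varphi_0\|_F\le2\rho. \tag{11}$$
Let $H^+=t\sum_j\mathbf 1\{u_j>1\}v_jv_j^\top$, $S=(I+H_0)^{-1/2}$ and $D=SH^+S$. Then $H\succeq H_0-H^+\succeq0$, $0\preceq D\preceq\varphi_0$ and $\mathbb ED\preceq\varphi_0/12$. By operator monotonicity of $\varphi$,
$$\varphi(H)\succeq\varphi(H_0-H^+)=\varphi_0-M,\qquad M=SD(I-D)^{-1}S\preceq I.$$
Split $M=M_1+M_2$ according to whether the eigenvalues of $D$ are at most $1/2$ or not. Then $M_1\preceq2SDS$. The matrix $M_2$ satisfies $0\preceq M_2\preceq I$ and has rank at most $4\operatorname{tr}D^2\le4\operatorname{tr}(D\varphi_0)$. As $S\varphi_0S\preceq\varphi_0$, we get $\operatorname{tr}(\varphi_0M)\le6\operatorname{tr}(D\varphi_0)$. Taking expectations,
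$$\operatorname{tr}\big(\varphi_0\,\mathbb E\varphi(H)\big)\ge\|\varphi_0\|_F^2/2.$$
The matrix $\mathbb E\varphi(H)=\mathbb E\nabla f^\circ$ is the first Hermite coefficient of $f^\circ$, so its Frobenius norm is at most $\rho$. This proves (11).

From now on, $P$ is the deterministic spectral projector of $H_0$ for the eigenvalues at most $\eta^2$. By (11),
$$k_0:=\operatorname{rank}(I-P)\lesssim x^4\rho^2,\qquad\|PH_0P\|_F\lesssim\rho.$$
We will use the following fact. If $0\preceq H'\preceq A^2H$ and $PH'P\preceq I$, then
$$\|H'^{1/2}(I-P)R^{1/2}\|\le\|H'^{1/2}R^{1/2}\|+\|H'^{1/2}P\|\le A+1. \tag{12}$$

*Step 2: few slacks are unusually small.* Let $\mathcal A=\{j:u_j<\eta\}$. We show that, with probability at least $1-e^{-x}$,
$$t|\mathcal A|\lesssim x^7\rho^2. \tag{13}$$
The plan is to approximate each $u_j$ by a Gaussian variable. A Gaussian variable is about as likely to be slightly negative as slightly positive, whereas $u_j$ is never negative. This use of Gaussian tails is in the spirit of Nazarov (2003).

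Put $F=f^\circ-\mathbb Ef^\circ$, $a_j=|Pv_j|$, $c_j=\max(1,a_j)$ and
$$g_j=-\langle Pv_j,\xi\rangle,\qquad T_j=u_j+\langle Pv_j,r-\mathbb Er\rangle.$$
Since $r-\mathbb Er=\xi-F$,
$$u_j=T_j+g_j+\langle Pv_j,F\rangle,\qquad\nabla T_j=-R(I-P)v_j.$$
The variable $u_j-T_j$ is centred and $a_j$-Lipschitz. By Chebyshev's inequality, $\mathbf P(|T_j|\le3c_j)\ge2/3$. A median $m_j$ of $T_j$ therefore satisfies $|m_j|\le3c_j$. Also, $A=4+\max_j|u_j-T_j|/c_j$ satisfies $\mathbb EA^2\lesssim x$.

Let $w_j$ be $(T_j-m_j)/c_j$ clipped to $[-1,1]$. It has median zero, so $\mathbb Ew_j^2\le2\,\mathrm{Var}(w_j)\le2\,\mathbb E|\nabla w_j|^2$. When $|w_j|<1$ we have $u_j\le Ac_j$. Hence the matrix $H'=t\sum_j\mathbf 1\{|w_j|<1\}v_jv_j^\top/c_j^2$ satisfies $H'\preceq A^2H$ and $H'\preceq H_0$. By (12), almost everywhere,
$$t\sum_j|\nabla w_j|^2=\|H'^{1/2}(I-P)R\|_F^2\le k_0(A+1)^2.$$
Thus $t\sum_j\mathbb Ew_j^2\lesssim x^5\rho^2$. We also have $t\sum_j\mathbb E\langle Pv_j,F\rangle^2\le\rho^2$. By Markov's inequality, the probabilities $e_j=\mathbf P(|u_j-m_j-g_j|>\eta c_j)$ satisfy
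$$t\sum_je_j\lesssim x^7\rho^2. \tag{14}$$

We claim that
$$\mathbf P(u_j\le3\eta)\le Ce_j+e^{-x}. \tag{15}$$
We may assume $e_j\le1/24$. The left-hand side is at most $e_j+\mathbf P(m_j+g_j\le4\eta c_j)$, and there are two cases.

* Suppose $a_j\le1/(8\sqrt x)$, so that $c_j=1$. From $\mathbf P(u_j\ge1)\ge1/12$ we get $\mathbf P(m_j+g_j\ge1-\eta)\ge1/24$. Hence $m_j\ge1-\eta-2a_j\ge4\eta+1/2$, and $\mathbf P(m_j+g_j\le4\eta)\le\mathbf P(g_j\le-1/2)\le e^{-x}$.
* Suppose $a_j>1/(8\sqrt x)$. As $u_j>0$, we have $\mathbf P(m_j+g_j\le-\eta c_j)\le e_j$. The thresholds $-\eta c_j$ and $4\eta c_j$ differ by at most $40/\sqrt x$ standard deviations of $g_j$. The standard normal distribution function $\mathsf N$ obeys $(\log\mathsf N)'(u)\le1+\max(-u,0)$ and $\mathsf N(-\sqrt{2x})\le e^{-x}$. Hence $\mathsf N(u+40/\sqrt x)\le C\,\mathsf N(u)+e^{-x}$ for all $u$.

This proves (15). Now let $\psi(u)=\min\{1,\log_+(3\eta/u)\}$ and $U=(t\sum_j\psi(u_j)^2)^{1/2}$. Then $t|\mathcal A|\le U^2$, and $\mathbb EU^2\lesssim x^7\rho^2$ by (14) and (15). Since $|\psi'(u)|\le1/u$ and $\|H^{1/2}R\|\le1$, the function $U$ is 1-Lipschitz in $y$. Concentration gives (13).

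*Step 3: isolating the sparse part.* Write $H=H_a+H_b$, with $H_a=\sum_{j\in\mathcal A}b_jb_j^\top$, and put $k=\operatorname{tr}\varphi(H_a)$. Since $H_b\preceq\eta^{-2}H_0$, we have
$$PH_bP\preceq I,\qquad\|PH_bP\|_F+\|\varphi(H_b)\|_F\lesssim x^2\rho.$$
By Weyl's inequality, the $(2i-1)$-th largest eigenvalue of $H$ is at most the sum of the $i$-th largest eigenvalues of $H_a$ and $H_b$. As $\varphi$ is subadditive and $\varphi^2\le\varphi$,
$$K\le4k+Cx^4\rho^2. \tag{16}$$
It remains to bound $k$. Define
$$f_b=t\sum_j\frac{v_j}{\max(u_j,\eta)},\qquad f_a=f^\circ-f_b=\sum_{j\in\mathcal A}\alpha_jb_j,\qquad G=P(f_a-\mathbb Ef_a),$$
where $\alpha_j=\sqrt t\,(1-u_j/\eta)\in[0,\sqrt t]$. Almost everywhere, $\nabla f_b=H_bR$ and
$$\nabla G=PH_aR=P\varphi(H)-PH_bR.$$
We have $\|PH_bR\|\le\|PH_b^{1/2}\|\,\|H_b^{1/2}R\|\le1$, so $G$ is 2-Lipschitz. By (12) with $H'=H_b$ and $A=1$,
$$\|PH_bR\|_F\le\|PH_bP\|_F+\|PH_b(I-P)R\|_F\lesssim x^2\rho.$$
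Together with (16), this gives $\|\nabla G\|_F^2\le8k+Cx^4\rho^2$. The Poincaré inequality applied to $Pf_b$ gives $\mathbb E|G|^2\lesssim x^4\rho^2$. Hence $|G|\lesssim x^2\rho$ with probability at least $1-e^{-x}$.

We next bound the divergence from below. Using $H_aR=\varphi(H)-H_bR$ and (12),
$$|\operatorname{tr}((I-P)H_aR)|\le k_0+\big|\operatorname{tr}\big(R^{1/2}(I-P)H_b^{1/2}\cdot H_b^{1/2}R^{1/2}\big)\big|\le3k_0.$$
Also $H_b\preceq2I+2(I-P)H_b(I-P)$, where the last term has rank at most $k_0$. It follows that $R\succeq(3I+H_a)^{-1}-E$, for a matrix $E$ of rank at most $k_0$ with $0\preceq E\preceq(3I+H_a)^{-1}$. Thus $\operatorname{tr}(H_aR)\ge k/3-k_0$, and
$$\operatorname{div}G\ge k/3-4k_0.$$
Lemma 1 with $s=1/48$ now gives, with probability at least $1-3e^{-x}$,
$$k/6\le\langle\xi,G\rangle+Cx^4\rho^2. \tag{17}$$

*Step 4: the correlation with the noise.* For $S\subset\{1,\dots,q\}$, let $\Pi_S$ project onto the span of $P\,\mathbb Ef_a$ and the vectors $Pv_j$, $j\in S$. These projectors are deterministic. By chi-square tail bounds and a union bound, with probability at least $1-Ce^{-x}$,
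$$|\Pi_S\xi|^2\le8x(|S|+1)\quad\text{for all }S. \tag{18}$$

To choose $S$ we use volume sampling (Deshpande et al., 2006; Dereziński, Khanna and Mahoney, 2020). For fixed $y$, draw $S\subset\mathcal A$ with probability proportional to the Gram determinant of $(b_j)_{j\in S}$. The generating function of $|S|$ is $u\mapsto\det(I+uH_a)/\det(I+H_a)$, so $|S|$ has mean $k$. Adding an index $j$ multiplies the Gram determinant by the squared distance from $b_j$ to the span of $(b_i)_{i\in S}$. The sum of these squared distances over $j\in\mathcal A$ therefore has mean $k$ as well. Since $b_j$ is a multiple of $v_j$, some $S$ satisfies
$$|S|\le2k,\qquad\sum_{j\in\mathcal A}|(I-\Pi_S)Pb_j|^2\le2k. \tag{19}$$

As long as some $j$ satisfies
$$\langle\xi,(I-\Pi_S)Pb_j\rangle^2>16x\,|(I-\Pi_S)Pb_j|^2,$$
add it to $S$. Each addition increases $|\Pi_S\xi|^2$ by more than $16x$. By (18), there are at most $2k+1$ additions. The second inequality in (19) is preserved. For the final set $S$, the Cauchy–Schwarz inequality and (13) give
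$$\begin{aligned}\langle\xi,G\rangle&=\langle\Pi_S\xi,G\rangle+\sum_{j\in\mathcal A}\alpha_j\langle\xi,(I-\Pi_S)Pb_j\rangle\\&\lesssim\sqrt{x(k+1)}\,\Big(|G|+\sqrt{t|\mathcal A|}\Big)\lesssim x^4\rho\sqrt{k+1}.\end{aligned}$$
Inserting this in (17) yields $k\lesssim x^8\rho^2$, and (16) completes the proof. ∎

### 7.5. Proof of Theorem 3

Index the coordinates by $0,\dots,n-1$. For $i\ge1$, let $h_i=n^{-4i-10}$ and let $\psi_i$ be the piecewise linear interpolation of $u^2/2$ on $h_i\mathbb Z$. Put
$$\Psi(u)=u_0^2+\sum_{i\ge1}\psi_i(u_i),\qquad\mathcal C=\{\Psi\le n/2\},$$
and let $\mathrm{Pen}$ be the support function of the symmetric convex body $\mathcal C$. In reduced units, $\lambda$ ranges over $[1/4,n]$. At zero temperature, the residual $y-f$ is the projection of $y$ onto $\lambda\mathcal C$.

With probability at least $1-C/n$,
$$n^{-2}\le|y_i|\le n^{1/4}\ \text{ for all }i,\qquad\big||y|^2/n-1\big|\le10^{-3}.$$
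We work on this event. Then $y\in2\mathcal C$, so the loss at $\lambda=2$ is zero. We shall find a level at which the fit is large but its divergence is at most 2.

For $\alpha\in[0.99,1.01]$ and $\kappa\in[1/3,1/2]$, put $\lambda=(1-\kappa)\alpha$. Let $u$ be the unique solution of $y\in\lambda u+\kappa\alpha\,\partial\Psi(u)$, which is continuous in $\kappa$. If $\Psi(u)=n/2$, then $\lambda u$ is the residual at level $\lambda$. We have $u_0=y_0/(\alpha(1+\kappa))$ and $|u_i-y_i/\alpha|\le h_i$ for $i\ge1$. Hence
$$|\Psi(u)-\alpha^{-2}A(\kappa)|\le n^{-12},\qquad A(\kappa)=\frac{y_0^2}{(1+\kappa)^2}+\frac12\sum_{i\ge1}y_i^2.$$
Note that $A(1/3)-A(1/2)\ge n^{-4}/9$. For large $n$, the conditions
$$A(1/2)+n^{-5}\le n\alpha^2/2\le A(1/3)-n^{-5}$$
therefore define a subinterval of $[0.99,1.01]$, on which $1/\alpha$ covers a length of at least $n^{-6}$. For each such $\alpha$, the intermediate value theorem gives a $\kappa$ with $\Psi(u)=n/2$.

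For $i\ge1$, the condition $y_i/(\alpha h_i)\in\mathbb Z+[3/8,5/8]$ is periodic in $1/\alpha$, with period $h_i/|y_i|$. The first period is at most $n^{-12}$, and each period is at most $1/n$ times the preceding one. By nested intervals, some admissible $\alpha$ satisfies all these conditions.

For this $\alpha$, every $u_i$ with $i\ge1$ lies within $\alpha h_i/(8\lambda)\le h_i/4$ of the midpoint of a linear piece of $\psi_i$. Near $\lambda u$, the boundary of $\lambda\mathcal C$ is thus smooth. It is also locally invariant under translations orthogonal to both the $0$-th coordinate axis and $\nabla\Psi(u)$. The Jacobian $J$ exists and vanishes in these $n-2$ directions, so $\operatorname{tr}J\le2$. Since $|u|^2\le2\Psi(u)=n$,
$$|y-f|^2+2\operatorname{tr}J\le\tfrac49\alpha^2n+4\le0.47\,n.$$
Any level at which $\hat R$ is within $1/100$ of its infimum consequently has $|y-f|^2\le0.49n$. Then $|f|\ge|y|-0.7\sqrt n\ge0.29\sqrt n$, which proves (a).

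For (b), take $\lambda=n$ and $t=1$. Since $y\in2\mathcal C$ and $\mathcal C$ contains the Euclidean ball of radius $\sqrt n/2$,
$$V(\beta)-V(0)\ge(n-2)\,\mathrm{Pen}(\beta)\ge(n-2)\sqrt n\,|\beta|/2.$$
By (7) with $\bar\beta=0$, we get $|f|\le1$. Theorem 2(ii), with $\varepsilon=1$ and $\delta=1/n$, gives both bounds. ∎
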